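\documentclass{article}
\usepackage{amsmath,amssymb,mathrsfs}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\W}{\mathscr{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{condition}{Condition}

\begin{document}

\title{The information lost by block ECF identification of GARCH systems driven by L\'evy processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

The empirical characteristic function (ECF) estimator of M\'anfay, Gerencs\'er and Orlovits inverts the GARCH system, and so uses the whole past of each observation. The classical ECF method uses only sliding blocks of $n+1$ observations. We determine how much Fisher information is then lost by the best asymptotically linear, locally unbiased estimators. The system is a second-order stationary GARCH$(r,s)$ with positive coefficients. The noise law is known, and its scale score has a finite moment of order above two. The loss is at least of order $n^2\lambda^{2n}\E[(\sigma_0/\sigma_n)^4]$, where $\sigma_t$ is the volatility and $\lambda$ is the dominant pole of the inverse filter. This is the exact order if the score is smooth, as for Gaussian or normal inverse Gaussian noise. If in addition $\E\sigma_0^4<\infty$, we find the leading coefficient, which is a matrix of rank one. We also construct L\'evy noises, with all moments finite, for which the loss tends to zero arbitrarily slowly.

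\section{Basic properties of the GARCH volatility}

The models of Engle \cite{engle} and Bollerslev \cite{bollerslev} are the standard description of returns with changing volatility. If the driving noise is the increment of a L\'evy process, its characteristic function is often explicit while its density is not. M\'anfay, Gerencs\'er and Orlovits \cite{mgo} therefore recover the noise with an inverse filter and fit the ECF of the residuals. As the set of frequencies is refined, their asymptotic covariance approaches that of the maximum likelihood (ML) method.

The filter has infinite memory, and it must be rerun on the data for every trial parameter. A natural improvement would be to do without it, as in the method of Feuerverger \cite{feuerverger}, where the data are reduced once to the joint ECF of $n+1$ consecutive observations. It is pointed out in \cite{mgo} that the near efficiency of this method for large $n$ was asserted without proof, and that a large $n$ is impractical. Our objective is to find how large $n$ has to be.

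Let $\Lambda_n$ be the information lost per observation, defined in Section \ref{sec:block}. Under Conditions \ref{c:sys} and \ref{c:noise} below we prove that $\Lambda_n\to0$, but
$$
\tr\Lambda_n\ge c\,n^2\lambda^{2n}\,\E\left[(\sigma_0/\sigma_n)^4\right].
$$
For a smooth score this bound is sharp. The rate is then $n^2\lambda^{2n}$ if and only if $\E\sigma_0^4<\infty$ (Theorem \ref{th:main}). For GARCH$(1,1)$ with more than four noise moments we also compute the slower rates beyond this threshold (Theorem \ref{th:heavy}). Without smoothness the exponent changes already for some skewed variance gamma noises (Theorem \ref{th:vg}), and no rate is valid for all L\'evy noises (Theorem \ref{th:slow}).

The system is
\begin{equation}\label{eq:garch}
y_t=\sigma_t\eps_t,\qquad h_t:=\sigma_t^2=\alpha_0+\sum_{i=1}^r\alpha_iy_{t-i}^2+\sum_{j=1}^s\beta_jh_{t-j},\qquad t\in\mathbb Z,
\end{equation}
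where $r,s\ge1$ and the $\eps_t=\Delta L_t$ are i.i.d.\ with mean zero and variance one. Infinite divisibility is not needed in the general results. The parameter is $\theta=(\alpha_0,\ldots,\alpha_r,\beta_1,\ldots,\beta_s)^T$. Put $\alpha(z)=\sum_{i\ge1}\alpha_iz^i$ and $\beta(z)=1-\sum_j\beta_jz^j$.

\begin{condition}\label{c:sys}
All components of $\theta$ are positive, $\sum_{i\ge1}\alpha_i+\sum_j\beta_j<1$, and $\alpha(z)$ and $\beta(z)$ have no common zero.
\end{condition}

We work with the stationary solution, for which $\E h_t<\infty$. The inverse filter is
\begin{equation}\label{eq:arch}
h_t=a_0+\sum_{j\ge1}a_jy_{t-j}^2,\qquad a_0=\frac{\alpha_0}{\beta(1)},\qquad\sum_{j\ge1}a_jz^j=\frac{\alpha(z)}{\beta(z)},
\end{equation}
see \cite{bhk}. Thus $\F_t:=\sigma\{\eps_i:i\le t\}=\sigma\{y_i:i\le t\}$. Let $\lambda\in(0,1)$ solve $\beta(1/\lambda)=0$, and put $b=\nabla\log\lambda$, where $\nabla$ is the gradient in $\theta$. The $\alpha$-components of $b$ vanish, and its $\beta_j$-component is $\lambda^{-j}/\sum_kk\beta_k\lambda^{-k}>0$.

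The constants $c,C>0$ and $\gamma\in(0,1)$ may change from line to line. They may depend on the system and the noise, but not on $n$ or on time indices. We write $\asymp$ for two-sided bounds with such constants, $\|\cdot\|_q$ for the $L^q$-norm, and $\|\cdot\|=\|\cdot\|_2$. Ratio bounds like the following are familiar from \cite{leehansen,bhk}.

\begin{lemma}\label{l:basic}
Under Condition \ref{c:sys} we have $a_j\asymp\lambda^j$, $\lambda^{-j}a_j\to\bar a>0$ and $\nabla\log a_j=jb+O(1)$. Moreover, there is a $c_*>0$ such that, with $\xi_t=(1+c_*\eps_t^2)^{-1}$,
\begin{equation}\label{eq:contr}
\frac{\lambda^kh_t}{h_{t+k}}\le C\,\xi_t\cdots\xi_{t+k-1},\qquad h_{t+1}\le C(1+\eps_t^2)h_t .
\end{equation}
\end{lemma}

{\bf Proof:}
All $a_j$ are positive. The zero $1/\lambda$ of $\beta(z)$ is simple, and since $\beta_1>0$ there is no other zero in $|z|\le1/\lambda$. Also $\alpha(1/\lambda)>0$. The residue theorem gives $a_j=\bar a\lambda^j+O((\gamma\lambda)^j)$. The remainder is an integral over a fixed larger circle, so its gradient obeys the same bound. This proves the statements on $a_j$.

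Next, $V_t=(1-\lambda)^{-1}+\sum_{j\ge1}\lambda^{j-1}y_{t-j}^2$ satisfies $V_t\asymp h_t$ and $V_{t+1}=1+\eps_t^2h_t+\lambda V_t$. Hence $\lambda(1+c_*\eps_t^2)V_t\le V_{t+1}\le C(1+\eps_t^2)V_t$, which gives (\ref{eq:contr}). $\square$

\medskip
We measure the share of the remote past in $h_0$ by
$$
\pi_k=\frac1{h_0}\sum_{j>k}a_jy_{-j}^2,\qquad\delta_k=\frac{\lambda^kh_{-k}}{h_0},\qquad d_k=\E\delta_k^2=\lambda^{2k}\,\E\left[(\sigma_0/\sigma_k)^4\right].
$$
By the lemma,
\begin{equation}\label{eq:pi}
\pi_k\le C\delta_k\le C\,\xi_{-1}\cdots\xi_{-k}.
\end{equation}

\section{ML score for GARCH processes}

In this section we recall the ML benchmark and derive a mixing bound from the finiteness of the Fisher information.

\begin{condition}\label{c:noise}
The noise has a known density $f$, locally absolutely continuous on $\mathbb R\setminus\{0\}$. Its scale score $\psi(x)=-1-xf'(x)/f(x)$, taken to be zero where $f=0$, satisfies $\E|\psi(\eps_0)|^p<\infty$ for some $p>2$.
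\end{condition}

Conditions \ref{c:sys} and \ref{c:noise} are in force from now on. As for every scale family with finite information, $\E\psi(\eps_0)=0$ and $\mu:=\E\psi^2(\eps_0)>0$. The conditional density of $y_t$ given $\F_{t-1}$ is $f_{h_t}$, where $f_h(y)=h^{-1/2}f(yh^{-1/2})$. The derivative of $\sqrt{f_h}$ in $\log h$ has norm $\sqrt\mu/4$ in $L^2(dy)$, so
\begin{equation}\label{eq:hell}
\int(f_h-f_{h'})_+\,dy\le H(h,h'):=\left\|\sqrt{f_h}-\sqrt{f_{h'}}\right\|_{L^2(dy)}\le C\left|\log\frac h{h'}\right|.
\end{equation}
The score of one observation and the Fisher information are
$$
\ell_t=\psi(\eps_t)D_t,\qquad D_t=\frac{\nabla h_t}{2h_t},\qquad I=\E[\ell_0\ell_0^T]=\mu\,\E[D_0D_0^T].
$$
Here the gradient acts on the coefficients in (\ref{eq:arch}). The matrix $I$ is nonsingular \cite{bhk}, and $I^{-1}$ is the ML covariance computed in \cite{mgo}. By Lemma \ref{l:basic},
\begin{equation}\label{eq:D}
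|D_0|\le C\Big(1+\sum_{k\ge0}\pi_k\Big).
\end{equation}
Hence $D_0$ has all moments by (\ref{eq:pi}), and $\ell_0\in L^p$. The $a_j$ are linear in $(\alpha_0,\ldots,\alpha_r)$, so for every input sequence of the filter
\begin{equation}\label{eq:euler}
\vartheta^TD_0=1,\qquad\vartheta=2(\alpha_0,\ldots,\alpha_r,0,\ldots,0)^T.
\end{equation}

\begin{lemma}\label{l:mix}
For each $q>2$ there are $C$ and $\gamma$ such that every centred $g\in L^q$ that is a function of $y_0,y_1,\ldots$ satisfies $\|\E[g|\F_{-k}]\|\le C\gamma^k\|g\|_q$ for $k\ge1$.
\end{lemma}

{\bf Proof:}
Let $(\tilde y_t)$ be driven by the same noise after time $-k$, and by an independent copy up to that time. It is independent of $\F_{-k}$. Subtracting the two recursions (\ref{eq:garch}) and using Condition \ref{c:sys} gives $\E|y_t^2-\tilde y_t^2|\le C\min(1,\gamma^{t+k})$. Thus $R=\sum_{j\ge1}\lambda^j|y_{-j}^2-\tilde y_{-j}^2|$ has mean at most $C\gamma^k$.

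If both pasts are continued by the same values from time $0$ on, the two outputs of (\ref{eq:arch}) at time $t$ differ by at most $C\lambda^tR$. Both are at least $a_0$. Summing (\ref{eq:hell}) over $t\ge0$, the two conditional laws of the future differ by at most $CR$ in total variation. For bounded $g$ it follows that $\|\E[g|\F_{-k}]-\E g\|_1\le C\gamma^k\|g\|_\infty$, so the $L^2$-norm is at most $C\gamma^{k/2}\|g\|_\infty$. For general $g$, truncate at the level $\gamma^{-k/4}\|g\|_q$. $\square$

\section{Block ECF method for GARCH processes}\label{sec:block}

We first summarize the closest earlier work. Feuerverger \cite{feuerverger} showed that a suitably weighted joint ECF matches the estimator based on the conditional density of an observation given its $n$ predecessors. The method was developed by Knight and Yu \cite{knightyu} and by Carrasco, Chernov, Florens and Ghysels \cite{ccfg}. It is efficient for Markov observations, but the output of (\ref{eq:garch}) is not Markov.

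Convergence to efficiency as the number of lags grows is known for the sample covariances of Gaussian ARMA processes, see Porat \cite{porat}. It is also known, under regularity assumptions, for moments generated by an auxiliary model, see Gallant and Long \cite{gallantlong}. Riechers \cite{riechers} describes how the conditional Fisher information given $n$ lags converges for processes with a countable alphabet. That quantity is in general not the bound for estimators built from overlapping blocks. We know of no earlier rate for this bound in a GARCH model.

To define the bound we use the projection description of moment estimators, see \cite{hansen,cf}. Let $\W_n=\sigma\{y_{-n},\ldots,y_0\}$. A \emph{block function} is a centred $\W_n$-measurable variable $g$ that lies in $L^q$ for some $q>2$. Its shift by $t$ is denoted by $g_t$. Put
$$
P_t=\E[\,\cdot\,|\F_t]-\E[\,\cdot\,|\F_{t-1}],\qquad m(g)=\sum_{k\ge0}P_0g_k.
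$$
By Lemma \ref{l:mix}, for fixed $n$ the map $m$ is bounded from $L^q$ to $L^2$, and $\sum_{t=1}^N(g_t-m(g)_t)$ is bounded in $L^2$. This is Gordin's martingale approximation \cite{gordin}.

\begin{definition}\label{def:block}
We call $\hat\theta_N$ a block estimator of order $n$ if
$$
\hat\theta_N-\theta=\frac1N\sum_{t=n+1}^Ng_t+o_P(N^{-1/2})
$$
for a vector $g$ of block functions that satisfies the local unbiasedness condition $\E[m(g)\ell_0^T]=\mathrm{Id}$.
\end{definition}

Such an estimator is asymptotically normal with covariance $\E[m(g)m(g)^T]$. The next lemma explains the last condition in the definition.

\begin{lemma}\label{l:der}
If $\phi$ is a bounded continuous function of $y_{-n},\ldots,y_0$, then $\E_\theta\phi$ is continuously differentiable in $\theta$, and
$$
\nabla\E_\theta\phi=\sum_{t\le0}\E[\phi\ell_t]=\E[m(\phi-\E\phi)\ell_0].
$$
\end{lemma}

{\bf Proof:}
Start the system from rest, with $y_t=0$ for $t<-T$. The density $\prod_{t=-T}^0f_{h_t}(y_t)$ is absolutely continuous along segments in $\theta$, with score $\sum_t\ell_t$. The moment bounds for $\ell_t$ and the proof of Lemma \ref{l:mix} apply to this system, uniformly in $T$ and locally uniformly in $\theta$. By Fubini's theorem, the increment of $\E_\theta\phi$ along a short segment is the line integral of $\sum_{t=-T}^0\E_\theta[\phi\ell_t]$. The terms of this sum are bounded by $C_\phi\gamma^{|t|}$.

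Keep the noise fixed and let $T\to\infty$. Then $y_t^2$ increases to its stationary version, so $\phi$ and $\ell_t$ converge almost surely. The integral identity passes to the limit by dominated convergence. The stationary $y_t^2$ is continuous in $\theta$ in $L^1$, being increasing in each component of $\theta$ with a continuous mean. Hence the limiting series is continuous in $\theta$, which gives the first equality. The second follows from $\E[\phi\ell_{-k}]=\E[(P_0\phi_k)\ell_0]$. $\square$

\medskip
Let the vector $\phi$ collect the real and imaginary parts of $\exp(i\sum_{j=0}^nu_jy_{-j})$ for finitely many frequencies $u$, and let $\bar\phi_N$ be its sample mean over the blocks. A \emph{block ECF estimator} is a consistent root of $W(\bar\phi_N-\E_\theta\phi)=0$. Here $W$ is a fixed matrix such that $W\Gamma$ is nonsingular, where $\Gamma=\partial\E_\theta\phi/\partial\theta^T$. By Lemma \ref{l:der} and the delta method it satisfies Definition \ref{def:block} with $g=(W\Gamma)^{-1}W(\phi-\E\phi)$. A weighted least squares fit has an expansion of the same form.

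Let $\Pi_n$ be the orthogonal projection of $L^2$ onto the closure of the space of all $m(g)$, with $g$ a block function. The retained and the lost information are
$$
J_n=\E\left[(\Pi_n\ell_0)(\Pi_n\ell_0)^T\right],\qquad\Lambda_n=I-J_n.
$$
Thus $\Lambda_n$ is the covariance of $\ell_0-\Pi_n\ell_0$, and it is nonincreasing in $n$.

\begin{lemma}\label{l:bound}
If a block estimator of order $n$ has asymptotic covariance $\Sigma$, then $J_n$ is nonsingular and
$$
\Sigma\ge J_n^{-1}\ge I^{-1}+I^{-1}\Lambda_nI^{-1}.
$$
If $J_n$ is nonsingular, then $J_n^{-1}$ is a limit of asymptotic covariances of block ECF estimators of order $n$.
\end{lemma}

{\bf Proof:}
We have $\E[m(g)(\Pi_n\ell_0)^T]=\mathrm{Id}$, so the first inequality is the matrix Cauchy--Schwarz inequality. The second follows from the geometric series for $(I-\Lambda_n)^{-1}$. Trigonometric polynomials are dense in $L^q$ of any probability measure on $\mathbb R^{n+1}$. Hence we can choose $\phi$ and $W$ so that $m(W\phi-\E W\phi)\to\Pi_n\ell_0$. Then $W\Gamma\to J_n$ and $\Sigma\to J_n^{-1}$. $\square$

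\section{Analysis of the block ECF method}

The projection $\Pi_n$ is not a conditional expectation, because $m(g)$ depends on the whole past. We will show that $\ell_0-\Pi_n\ell_0$ is nevertheless close to
$$
z_n=\ell_0-\E[\ell_0|\W_n],
$$
with an error that is small relative to $\|z_n\|$. When the output has heavy tails, $d_n$ is determined by rare paths. We therefore also use the probability measure $d\P_n=d_n^{-1}\delta_n^2\,d\P$, with expectation $\E_n$.

\begin{lemma}\label{l:tilt}
(a) $d_{n+1}\ge cd_n$ and $d_{n+k}\le C\gamma^kd_n$.

(b) Let $t\ge-n$. Under $\P_n$, the conditional density of $\eps_t$ given all other noise variables is at most $Cf$. Moreover, $\E_n[\xi_t\cdots\xi_{t+k-1}]\le\gamma^k$.

(c) $\E_n|D_0|^2\le C$.
\end{lemma}

{\bf Proof:}
(a) Write $\delta_{n+k}=\delta_k\cdot\lambda^nh_{-n-k}/h_{-k}$. The second factor has the law of $\delta_n$ and is independent of $\eps_{-k},\ldots,\eps_{-1}$. Now use $\delta_1\ge c/(1+\eps_{-1}^2)$ and (\ref{eq:pi}).

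(b) For $t\ge0$ the conditional density is $f$. Let $-n\le t<0$, and let $h_i^\circ$ be the value of $h_i$ when $\eps_t$ is replaced by zero. For $i>t$,
$$
h_i=B_i+a_{i-t}\eps_t^2h_t+\sum_{t<j<i}a_{i-j}\eps_j^2h_j,\qquad B_i=a_0+\sum_{j<t}a_{i-j}y_j^2\ge c\,a_{i-t}h_t .
$$
Induction on $i$ gives $h_i^\circ\le h_i\le(1+C\eps_t^2)h_i^\circ$, with one $C$ for all $i$. Since $h_{-n}$ does not depend on $\eps_t$, the conditional density is at most $f/\E(1+C\eps_0^2)^{-2}$. Consequently, for a small fixed $x>0$, the conditional probability of $|\eps_t|\le x$ is at most $1/2$. The conditional mean of $\xi_t$ is then at most some $\gamma<1$, and the product bound follows.

(c) Use (\ref{eq:D}). For $k\le n$, part (b) and (\ref{eq:pi}) give $\E_n\pi_k^2\le C\gamma^k$. For $k>n$, the bound $\delta_n\le C$ gives $\E_n\pi_k^2\le Cd_k/d_n\le C\gamma^{k-n}$. Minkowski's inequality completes the proof. $\square$

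\medskip
Call a sequence \emph{negligible} if it is $O(x^n)$ for every $x>0$. Since $d_n\ge c^n$, every positive power of a negligible sequence is $o(d_n)$. For $n\ge2$ define
$$
S_n=\sum_{k\ge n}\pi_k,\qquad G=\{S_n\le1/n\}\in\F_{-1},\qquad\bar h=(1-\pi_n)h_0,\qquad\bar D=\frac{\nabla\bar h}{2\bar h}.
$$
Here $\bar h$ is the filter (\ref{eq:arch}) truncated after $n$ lags, so $\bar h$ and $\bar D$ are functions of $y_{-n},\ldots,y_{-1}$. With $\chi=\P(G|\W_n)$ put
$$
QZ=Z-\E[Z|\W_n],\qquad Q_GZ=1_G\left(Z-\chi^{-1}\E[Z1_G|\W_n]\right).
$$
Then $\|Q_GZ\|\le\|Z1_G\|$ and $\E[Q_GZ|\W_n]=0$. Also $Q_GZ=0$ for $\W_n$-measurable $Z$.

\begin{lemma}\label{l:good}
(a) $\|S_n\|^2\le Cd_n$, and $\P(G^c)$ is negligible.

(b) $D_0=(1-\pi_n)\bar D+\frac n2\pi_nb+O(S_n)$. In particular $1+|D_0|\asymp1+|\bar D|$ on $G$.

(c) $\|QZ-Q_GZ\|$ is negligible, uniformly over $\|Z\|_p\le C$.
\end{lemma}

{\bf Proof:}
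(a) The first bound follows from Lemma \ref{l:tilt}(a). For any $q\ge1$, (\ref{eq:pi}) gives $\|S_n\|_q\le C_q\|\xi_0\|_q^n$, so $\P(G^c)\le(C_qn)^q(\E\xi_0^q)^n$. Since $\eps_0\ne0$ almost surely, $\E\xi_0^q\to0$ as $q\to\infty$.

(b) For $j>n$ we have $\nabla\log a_j=nb+O(j-n)$, and $\sum_{j>n}(j-n)a_jy_{-j}^2=h_0S_n$.

(c) Let $z=QZ$. Then $Q_GZ=Q_Gz$, and
$$
z-Q_Gz=z1_{G^c}+1_G\,\chi^{-1}\E[z(1_G-\chi)|\W_n].
$$
The conditional Cauchy--Schwarz inequality bounds the squared norm of this by $\E[|z|^2(1_{G^c}+1-\chi)]$. Apply H\"older's inequality and (a). $\square$

\medskip
We next bound $z_n$ from below by changing the last observation that the block does not see. The roughness of the score is measured by
$$
\omega(u)=\int\left(\psi(x)-\psi(e^{-u}x)\right)^2\min\left\{f(x),e^{-u}f(e^{-u}x)\right\}dx .
$$

\begin{lemma}\label{l:lower}
For all large $n$,
\begin{align}
\|z_n\|^2&\ge c\,n^2d_n,\label{eq:low1}\\
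\|z_n\|^2&\ge c\,\inf\{\omega(u):c\lambda^n\le u\le C\lambda^n\}.\label{eq:low2}
\end{align}
\end{lemma}

{\bf Proof:}
Fix $v\in(0,1]$. Put $y'_{-n-1}=e^vy_{-n-1}$ and $y'_t=y_t$ for all other $t$. Primes mark quantities computed from $y'$ through (\ref{eq:arch}). Define
$$
R_{-n-1}=\frac{e^vf(e^v\eps_{-n-1})}{f(\eps_{-n-1})},\qquad R_t=\frac{f_{h'_t}(y_t)}{f_{h_t}(y_t)}\quad(t\ge-n),\qquad\rho_t=\prod_{i=-n-1}^t\min(1,R_i).
$$
A change of variables gives $\E[\rho_0F(y')]\le\E F(y)$ for every nonnegative function $F$ of $(y_t)_{t\le0}$. A fixed version of $\E[\ell_0|\W_n]$ has the same value at $y$ and $y'$. Hence $\ell_0-\ell_0'=z_n-z_n'$, and
\begin{equation}\label{eq:pair}
\E\left[\rho_0|\ell_0-\ell_0'|^2\right]\le4\|z_n\|^2 .
\end{equation}
By (\ref{eq:euler}) we also have
\begin{equation}\label{eq:psi}
|\psi(\eps_0)-\psi(\eps_0')|\le C|\ell_0-\ell_0'|.
\end{equation}

For $t\ge-n$ we have $0\le h_t'-h_t\le Cv\lambda^{t+n}h_{-n}$. By (\ref{eq:contr}), $\log(h_t'/h_t)\le Cv\,\xi_{-n}\cdots\xi_{t-1}$. Use $1-\rho_0\le\sum_{t=-n-1}^0(1-R_t)_+$, and condition the $t$-th term on $\F_{t-1}$. Then (\ref{eq:hell}) and Lemma \ref{l:tilt}(b) give
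\begin{equation}\label{eq:rho}
\E[1-\rho_0]+\E_{n+1}[1-\rho_0]\le Cv .
\end{equation}
Let $\zeta=(h_0'-h_0)/h_0'$. Since $h_0\le h_0'\le e^2h_0$, direct computation gives
\begin{equation}\label{eq:zeta}
\zeta\asymp v\,\eps_{-n-1}^2\delta_{n+1},\qquad\zeta\le C\pi_n,\qquad D_0'-D_0=\zeta\left(\tfrac12\nabla\log a_{n+1}-D_0\right).
\end{equation}

Choose $x>0$ with $p_0=\P(|\psi(\eps_0)|\ge x)>0$. This probability is the same under $\P_{n+1}$. Fix $v$ so that the bound in (\ref{eq:rho}) is at most $p_0/4$. By Lemmas \ref{l:tilt} and \ref{l:good}(a), for a large fixed $T$ and all large $n$ the event
$$
E=G\cap\{|\psi(\eps_0)|\ge x,\ |D_0|\le T,\ |\eps_{-n-1}|\ge1/T\}
$$
satisfies $\P_{n+1}(E)\ge3p_0/4$. On $E$, (\ref{eq:zeta}) and $b\ne0$ give $|D_0'|\le C$ and $|D_0-D_0'|\ge cn\delta_{n+1}$. By (\ref{eq:psi}), on $E$,
$$
x|D_0-D_0'|\le|\ell_0-\ell_0'|+|\psi(\eps_0)-\psi(\eps_0')|\,|D_0'|\le C|\ell_0-\ell_0'| .
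$$
The left side of (\ref{eq:pair}) is therefore at least $cn^2d_{n+1}\E_{n+1}[\rho_01_E]\ge cn^2d_{n+1}p_0/2$. With Lemma \ref{l:tilt}(a) this proves (\ref{eq:low1}).

Finally let $u=\frac12\log(h_0'/h_0)$, so that $\eps_0'=e^{-u}\eps_0$. Integrating out $\eps_0$ in (\ref{eq:pair}) and using (\ref{eq:psi}) gives $\E[\rho_{-1}\omega(u)]\le C\|z_n\|^2$. Since $u\asymp\lambda^ny_{-n-1}^2/h_0$, stationarity shows that $c\lambda^n\le u\le C\lambda^n$ with probability at least $3/4$. Also $\E\rho_{-1}\ge3/4$. This proves (\ref{eq:low2}). $\square$

\medskip
It remains to exclude that overlapping blocks together recover what each of them misses. Every block either ends before time $0$ or starts at time $-n$ or later. We will correct $z_n$ slightly so that it becomes exactly orthogonal to both kinds. The construction rests on the symmetry of the weights $\min(1,R)$, as in the Metropolis--Hastings algorithm \cite{hastings}.

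\begin{lemma}\label{l:ext}
Let $n$ be large, $\tau\in\{-1,0\}$ and $\mathscr B=\sigma\{y_{-n},\ldots,y_\tau\}$. Suppose that $\phi\in L^2(\F_\tau)$ vanishes off $G$ and that $\E[\phi|\mathscr B]=0$. Then there is a $w\in L^2$ such that
$$
\E[w|\F_\tau]=\phi,\qquad\E[w\,|\,y_t,\ t\ge-n]=0,\qquad\sum_{t>\tau}\|P_tw\|\le Cn^{-1/2}\|\phi\| .
$$
\end{lemma}

{\bf Proof:}
Write $x=(y_t)_{t\le\tau}$ for the past, and $\P^x$ for the conditional law of $(y_t)_{t>\tau}$. Take two pasts $x,x'\in G$ that agree at times $-n,\ldots,\tau$, and continue both by the same future. They have the same $\bar h$, so $h_0'\le2h_0$. For $t>\tau$,
$$
|h_t-h_t'|\le C\lambda^t(\pi_nh_0+\pi_n'h_0')\le Cn^{-1}\lambda^th_0 .
$$
For large $n$, (\ref{eq:contr}) then gives $|\log(h_t'/h_t)|\le Cn^{-1}\xi_{\tau+1}\cdots\xi_{t-1}$. Put
$$
\rho_t=\prod_{i=\tau+1}^t\min\left\{1,\frac{f_{h_i'}(y_i)}{f_{h_i}(y_i)}\right\},\qquad\rho_\infty=\lim_{t\to\infty}\rho_t,\qquad q(x,x')=\E^x\rho_\infty .
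$$
By (\ref{eq:hell}), $\E^x[\rho_{t-1}-\rho_t]\le Cn^{-1}\gamma^t$. Summing gives
\begin{equation}\label{eq:tail}
\E^x[\rho_{t-1}-\rho_\infty]\le Cn^{-1}\gamma^t\quad(t>\tau),\qquad q(x,x')\ge\tfrac12 .
\end{equation}
On the coordinates up to time $t$, the measure $\rho_t\,d\P^x$ has density $\prod_i\min\{f_{h_i}(y_i),f_{h_i'}(y_i)\}$. Letting $t\to\infty$ shows that the measure $\rho_\infty\,d\P^x$ is symmetric in $x,x'$. So is its total mass $q$.

Let $\nu$ be the conditional law of the past given $\mathscr B$ and the event $G$. Then $\int\phi\,d\nu=0$. Define
$$
w=1_G(x)\int\left(\phi(x)-\phi(x')\right)\frac{\rho_\infty}{q(x,x')}\,\nu(dx').
$$
Integrating out the future gives $\E[w|\F_\tau]=\phi$. Let $F$ be a bounded function of $(y_t)_{t\ge-n}$. The conditional mean of $wF$ given $\mathscr B$ and $G$ is
$$
\iint\left(\phi(x)-\phi(x')\right)\frac{\E^x[\rho_\infty F]}{q(x,x')}\,\nu(dx)\nu(dx'),
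$$
which vanishes because the integrand is antisymmetric.

Define $w_{t-1}$ like $w$, with $\rho_{t-1}$ in place of $\rho_\infty$ and the same $q$. It is $\F_{t-1}$-measurable. Jensen's inequality, (\ref{eq:tail}) and $0\le\rho_{t-1}-\rho_\infty\le1$ give
$$
\|P_tw\|^2\le\|w-w_{t-1}\|^2\le Cn^{-1}\gamma^t\|\phi\|^2 .
$$
Take square roots and sum over $t>\tau$. $\square$

\medskip
We can now identify the part of the score that block estimators lose. No smoothness of $\psi$ and no fourth moment are required.

\begin{theorem}\label{th:repr}
Under Conditions \ref{c:sys} and \ref{c:noise}, for all large $n$,
$$
\|\ell_0-\Pi_n\ell_0-z_n\|\le Cn^{-1/2}\|z_n\| .
$$
Consequently $\Lambda_n=\E[z_nz_n^T]+O(n^{-1/2}\|z_n\|^2)$ and $\tr\Lambda_n\sim\|z_n\|^2$.
\end{theorem}

{\bf Proof:}
Let $g=\E[\ell_0|\W_n]$. Its components are block functions, and $\|g\|_p\le C$. Since $\Pi_nm(g)=m(g)$,
$$
\ell_0-\Pi_n\ell_0-z_n=(\mathrm{Id}-\Pi_n)(g-m(g))-\Pi_nz_n .
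$$
We bound the two terms in turn.

Put $\phi=\E[g|\F_{-1}]$ and $\Phi^2=\E[|g|^2|\F_{-1}]$. Take two copies of $(y_t)_{t<0}$ that share $y_{-n},\ldots,y_{-1}$ and are conditionally independent given these values. Mark the second copy by primes. The conditional mean of $\phi$ given the shared values is that of $\ell_0$, which is zero. Hence $2\|\phi\|^2=\E|\phi-\phi'|^2$. With $H=H(h_0,h_0')$,
$$
|\phi-\phi'|=\Big|\int g\,(f_{h_0}-f_{h_0'})\,dy_0\Big|\le H(\Phi+\Phi'),
$$
so $\|\phi\|^2\le2\E[H^2\Phi^2]$. The contribution from outside $G\cap G'$ is negligible, because $H^2\le2$ and $\|\Phi\|_p\le C$. The two copies have the same $\bar h$ and $\bar D$. On $G\cap G'$ we therefore have
$$
H\le C(\pi_n+\pi_n')\le C/n,\qquad|D_0|\le C(1+|D_0'|).
$$
Also $\Phi^2\le2\mu|D_0|^2+2\E[|z_n|^2|\F_{-1}]$. By Lemma \ref{l:tilt}(c) and (\ref{eq:low1}),
$$
\|\phi\|^2\le C\,\E\left[\pi_n^2(1+|D_0|)^2\right]+Cn^{-2}\|z_n\|^2+o(d_n)\le Cn^{-2}\|z_n\|^2 .
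$$
Now $\|g-m(g)\|\le\|\phi\|+\sum_{k\ge1}\|P_{-k}g\|$. Fix a large integer $K$. The terms with $k\le Kn$ are norms of orthogonal components of $\phi$, so their sum is at most $\sqrt{Kn}\,\|\phi\|$. By Lemma \ref{l:mix} the other terms sum to at most $C\gamma^{(K-1)n}$, which is $O(\sqrt{d_n})$ if $K$ is large enough. Thus $\|g-m(g)\|\le Cn^{-1/2}\|z_n\|$.

For the second term, Lemma \ref{l:good}(c) allows us to replace $z_n=Q\ell_0$ by $Q_G\ell_0$. Let $z$ be a component of $Q_G\ell_0$. Apply Lemma \ref{l:ext} to $z$ with $\tau=0$, and to $\E[z|\F_{-1}]$ with $\tau=-1$. The latter variable vanishes off $G$ because $G\in\F_{-1}$. The difference $w$ of the two resulting variables satisfies
$$
\E[w|\F_{-1}]=0,\qquad\E[w\,|\,y_t,\ t\ge-n]=0,\qquad\|P_0w-P_0z\|+\sum_{t\ge1}\|P_tw\|\le Cn^{-1/2}\|z\| .
$$
Let $\tilde g$ be any block function. For $k\ge0$ its shift $\tilde g_k$ is a function of $(y_t)_{t\ge-n}$. Hence
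$$
0=\sum_{k\ge0}\E[w\tilde g_k]=\sum_{t\ge0}\sum_{k\ge t}\E[(P_tw)(P_t\tilde g_k)]=\sum_{t\ge0}\E[(P_tw)\,m(\tilde g)_t],
$$
where the double series converges absolutely. Since $\E[z\,m(\tilde g)]=\E[(P_0z)\,m(\tilde g)]$, we obtain
$$
|\E[z\,m(\tilde g)]|\le Cn^{-1/2}\|z\|\,\|m(\tilde g)\| ,
$$
with $C$ independent of $\tilde g$. This says that $\|\Pi_nz\|\le Cn^{-1/2}\|z\|$. $\square$

\section{Efficiency of the block ECF method}

In this section we evaluate the loss. We begin with noises whose score is smooth in the following sense.

\begin{condition}\label{c:smooth}
$\E\left(\psi(e^u\eps_0)-\psi(\eps_0)\right)^2=O(u^2)$ as $u\downarrow0$.
\end{condition}

Conditions \ref{c:noise} and \ref{c:smooth} hold if $f$ is positive and smooth, has all moments, and the first two derivatives of $\log f$ grow at most polynomially. This covers Gaussian and normal inverse Gaussian noise. Define
$$
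U_t=\bar a\sum_{j\ge1}\lambda^jy_{t-j}^2,\qquad\tilde U_t=U_t-\E[U_t\,|\,y_t,y_{t+1},\ldots].
$$
For GARCH$(1,1)$ we have $\lambda=\beta_1$ and $U_t=\sigma_t^2-a_0$. In that case $\tilde U_t$ is the error made in reconstructing $\sigma_t^2$ from the present and future returns.

\begin{theorem}\label{th:main}
Assume Conditions \ref{c:sys} and \ref{c:noise}.

(a) $\Lambda_n\to0$, and for all $n\ge1$
$$
\tr\Lambda_n\ge c\,n^2\lambda^{2n}\,\E\left[(\sigma_0/\sigma_n)^4\right]\ge c\,n^2\lambda^{2n}.
$$
In particular, no block estimator of any order is efficient.

(b) If Condition \ref{c:smooth} holds, then $\tr\Lambda_n\asymp n^2\lambda^{2n}\,\E[(\sigma_0/\sigma_n)^4]$.

(c) If Condition \ref{c:smooth} holds and $\E\sigma_0^4<\infty$, then
$$
\lim_{n\to\infty}\frac{\Lambda_n}{n^2\lambda^{2n}}=\frac\mu4\,\E\left[\sigma_0^{-4}\right]\E\big[\tilde U_0^2\big]\,bb^T\ne0 .
$$

(d) If $\E\sigma_0^4=\infty$, then $\tr\Lambda_n/(n^2\lambda^{2n})\to\infty$.
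\end{theorem}

{\bf Proof:}
(a) Martingale convergence gives $\|z_n\|\to0$. Now use Theorem \ref{th:repr} and (\ref{eq:low1}). Monotonicity of $\Lambda_n$ extends the bound to small $n$. The last inequality is Jensen's, since $\E\log(\sigma_0/\sigma_n)=0$.

(b) For later use, suppose more generally that for some $a\in(0,2]$
\begin{equation}\label{eq:holder}
\E\left(\psi(e^u\eps_0)-\psi(\eps_0)\right)^2=O(u^a)\qquad(u\downarrow0).
\end{equation}
Put $\bar\eps=y_0/\sqrt{\bar h}=e^u\eps_0$. Here $u=-\frac12\log(1-\pi_n)$ is $\F_{-1}$-measurable, and $u\le\pi_n\le1/n$ on $G$. By Lemma \ref{l:good}(b),
$$
\ell_0=\psi(\bar\eps)\bar D+\left(\psi(\eps_0)-\psi(\bar\eps)\right)\bar D+\psi(\eps_0)\left(\tfrac n2\pi_nb-\pi_n\bar D+O(S_n)\right).
$$
Apply $Q_G$, which annihilates the first term. The three parts of Lemma \ref{l:good} give, for large $n$,
\begin{equation}\label{eq:exp}
\left\|z_n-\tfrac n2\,b\,Q\big(\psi(\eps_0)\pi_n\big)\right\|^2\le C\,\E\left[\delta_n^a(1+|D_0|)^2\right]+Cd_n .
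\end{equation}
For $a=2$ the right side is $O(d_n)$ by Lemma \ref{l:tilt}(c). Also $\|Q(\psi(\eps_0)\pi_n)\|^2\le Cd_n$. Thus $\|z_n\|^2\le Cn^2d_n$, which proves (b). By Theorem \ref{th:repr} we have in fact
\begin{equation}\label{eq:rank}
\Lambda_n=\tfrac14n^2\left\|Q\big(\psi(\eps_0)\pi_n\big)\right\|^2bb^T+O(n^{3/2}d_n).
\end{equation}

(c) Now $U_0\in L^2$ and $d_n\le C\lambda^{2n}$. Let $Z=\psi(\eps_0)/h_0$. By Lemma \ref{l:basic},
$$
\lambda^{-n}\psi(\eps_0)\pi_n=(1+o(1))ZU_{-n}
$$
uniformly, and $\|ZU_{-n}\|\le C$. By (\ref{eq:rank}) it suffices to show that $\|Q(ZU_{-n})\|\to\|Z\|\,\|\tilde U_0\|$.

We can find a bounded function $Z'$ of finitely many variables $y_{-k},\ldots,y_0$ for which $\|Z-Z'\|$ and $\sup_n\|(Z-Z')U_{-n}\|$ are as small as we like. To do so, first truncate $\psi$, using that $\eps_0$ is independent of $U_{-n}$ and $h_0\ge a_0$. Then condition on $\W_k$, using the uniform integrability of $(U_{-n}^2)$. So it is enough to treat $Z'$.

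For $n\ge k$ we have $Q(Z'U_{-n})=Z'QU_{-n}$. Stationarity and martingale convergence give $\|QU_{-n}-\tilde U_{-n}\|\to0$. The shift of an i.i.d.\ sequence is mixing, so $\E[Z'^2\tilde U_{-n}^2]\to\E Z'^2\,\E\tilde U_0^2$. This proves the limit, which is nonzero by (a).

(d) By mixing, $\E[\min(h_0,T)^2h_n^{-2}]\to\E\min(h_0,T)^2\,\E h_0^{-2}$ for every $T$. Let $T\to\infty$ and use (a). $\square$

\medskip
The moment hypothesis of \cite{mgo} implies $\E\sigma_0^4<\infty$, so for smooth scores part (c) covers that setting. For GARCH$(1,1)$ we can also give the rate when this moment is infinite. Put $A_t=\beta_1+\alpha_1\eps_t^2$, so that $h_{t+1}=\alpha_0+A_th_t$. We use the theorem of Kesten \cite{kesten} and Goldie \cite[Theorem 4.1]{goldie} in the following form. If $\log A_0$ is nonarithmetic, $\E A_0^\kappa=1$ and $\E[A_0^\kappa\log^+A_0]<\infty$ for some $\kappa>0$, then $x^\kappa\P(h_0>x)$ has a finite positive limit as $x\to\infty$.

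\begin{theorem}\label{th:heavy}
Let $r=s=1$. Assume Conditions \ref{c:sys}--\ref{c:smooth}, $\E|\eps_0|^q<\infty$ for some $q>4$, and $\E A_0^2\ge1$. Let $\kappa\in(1,2]$ solve $\E A_0^\kappa=1$. Then
$$
\tr\Lambda_n\asymp\begin{cases}n^3\beta_1^{2n}&\text{if }\kappa=2,\\[2pt]n^2\left(\beta_1^2\,\E A_0^{\kappa-2}\right)^n&\text{if }\kappa<2.\end{cases}
$$
In the second case $\E A_0^{\kappa-2}>1$.
\end{theorem}

{\bf Proof:}
By Theorem \ref{th:main}(b) we have to evaluate $\E(h_0/h_n)^2$. Write $h_n=X_nh_0+Y_n$, where $X_n=A_0\cdots A_{n-1}$ and $Y_n=\alpha_0\sum_{k=1}^nA_k\cdots A_{n-1}\ge\alpha_0$. The pair $(X_n,Y_n)$ is independent of $h_0$. Integrating the tail of $h_0$ gives, uniformly in $T>0$,
$$
\E\left(\frac{h_0}{h_0+T}\right)^2\asymp\begin{cases}(1+T)^{-2}\log(2+T)&\text{if }\kappa=2,\\(1+T)^{-\kappa}&\text{if }\kappa<2.\end{cases}
$$
We apply this conditionally, with $T=Y_n/X_n$. For $\kappa<2$,
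$$
\E(h_0/h_n)^2\asymp\E\left[X_n^{\kappa-2}(X_n+Y_n)^{-\kappa}\right]=\left(\E A_0^{\kappa-2}\right)^n\hat\E(X_n+Y_n)^{-\kappa}.
$$
Under $\hat\E$ the $A_t$ are i.i.d., with their law reweighted by $A_t^{\kappa-2}$. This weight is decreasing, so $\hat\E A_0\le\E A_0<1$ and $\hat\E(X_n+Y_n)\le C$. The last factor is therefore bounded below by Jensen's inequality, and it is at most $\alpha_0^{-\kappa}$. Jensen's inequality also gives $\E A_0^{\kappa-2}\ge(\E A_0)^{\kappa-2}>1$.

For $\kappa=2$,
$$
\E(h_0/h_n)^2\asymp\E\left[(X_n+Y_n)^{-2}\log(2+Y_n/X_n)\right].
$$
This is at most $Cn$, because $X_n\ge\beta_1^n$ and $Y_n\ge\alpha_0$. By Markov's inequality, $Y_n\le C$ and $X_n\le4(\E A_0)^n$ hold together with probability at least $1/2$. This gives the lower bound $cn$. $\square$

\medskip
Next we drop Condition \ref{c:smooth}. A skewed variance gamma increment \cite{mcc} is the sum of a constant $x_0$ and the difference of two independent gamma variables with a common shape $\eta$ and different scales. Zero mean forces $x_0\ne0$. The shape $\eta$ is proportional to the sampling interval.

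\begin{theorem}\label{th:vg}
Assume Condition \ref{c:sys} and $\E\sigma_0^4<\infty$. If the noise is skewed variance gamma with $3/4<\eta<5/4$, then Condition \ref{c:noise} holds and
$$
\tr\Lambda_n\asymp\lambda^{(4\eta-3)n}.
$$
\end{theorem}

{\bf Proof:}
The density is $f(x_0+x)=Ce^{k_1x}|x|^{\eta-1/2}K_{\eta-1/2}(k_2|x|)$, where $|k_1|<k_2$ and $K$ is the modified Bessel function. It is positive and continuous, and
$$
\frac{f'}{f}(x_0+x)=k_1-k_2\operatorname{sgn}(x)\frac{K_{3/2-\eta}(k_2|x|)}{K_{\eta-1/2}(k_2|x|)} .
$$
Since $x_0\ne0$, the behaviour of $K$ at zero gives, as $x\to0$,
$$
\psi(x_0+x)=k_3+(k_4+o(1))\operatorname{sgn}(x)|x|^{2\eta-2},\qquad|\psi'(x_0+x)|\le C|x|^{2\eta-3},
$$
with $k_4\ne0$. Away from $x_0$, both $\psi$ and $\psi'$ grow at most linearly. As $2\eta-2>-1/2$, Condition \ref{c:noise} holds.

Put $a=4\eta-3\in(0,2)$. Split the expectation in (\ref{eq:holder}) at distances $4|x_0|u$ and $1$ from $x_0$. It is at most
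$$
C\int_0^{Cu}x^{4\eta-4}dx+Cu^2\int_{4|x_0|u}^1x^{4\eta-6}dx+Cu^2\le Cu^a .
$$
By H\"older's inequality and $\E h_0^2<\infty$, the right side of (\ref{eq:exp}) is $O(\lambda^{an})$. Also $n^2d_n=o(\lambda^{an})$. Hence $\|z_n\|^2\le C\lambda^{an}$.

If $x$ lies between $x_0$ and $e^ux_0$, then $x$ and $e^{-u}x$ lie on opposite sides of $x_0$. For small $u$ this gives $|\psi(x)-\psi(e^{-u}x)|\ge c|x-x_0|^{2\eta-2}$, so $\omega(u)\ge cu^a$. Now apply (\ref{eq:low2}) and Theorem \ref{th:repr}. $\square$

\medskip
By Lemma \ref{l:mix}, all the systems considered here mix geometrically. The last theorem shows that this implies no rate for the loss.

\begin{theorem}\label{th:slow}
For every positive sequence $v_n\to0$ there is a symmetric L\'evy noise of unit variance with the following properties.

(a) Its L\'evy measure has finite absolute moments of all orders $q\ge1$, and Condition \ref{c:noise} holds for every $p$.

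(b) For every system that satisfies Condition \ref{c:sys}, $\tr\Lambda_n\ge v_n$ for all large $n$.
\end{theorem}

{\bf Proof:}
Let $f_0(x)=C|x|^{-1/4}K_{1/4}(|x|)$ be the density with characteristic function $(1+u^2)^{-1/4}$. Its L\'evy density is $\nu_0(x)=e^{-|x|}/(4|x|)$. It is smooth and positive off the origin, and
$$
|xf_0'(x)/f_0(x)|=|x|K_{5/4}(|x|)/K_{1/4}(|x|)\le C(1+|x|).
$$
We first show that $f_0$ can be perturbed freely without losing infinite divisibility. The logarithmic series used for this is a standard device, see for example \cite{lps}.

\begin{lemma}\label{l:id}
Let $\phi$ be an even $C^1$ function supported in $1\le|x|\le2$, with $\int\phi=0$. If $\|\phi'\|_\infty$ is below an absolute constant, then $f_0+\phi$ is an infinitely divisible density whose L\'evy density lies between $\nu_0/2$ and $3\nu_0/2$.
\end{lemma}

To prove the lemma, insert the Gaussian Fourier formula into $z^{1/4}-1=c\int_0^\infty(e^{-t}-e^{-tz})t^{-5/4}dt$, with $z=1+u^2$. This gives
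$$
(1+u^2)^{1/4}=1+\int(1-\cos ux)\,j(x)\,dx,\qquad j(x)=C|x|^{-3/4}K_{3/4}(|x|).
$$
The kernel $j$ is $O(|x|^{-3/2})$ at zero. At infinity it is $O(w(x))$, where $w(x)=(1+|x|)^{-5/4}e^{-|x|}$. Hence
$$
k(x)=\phi(x)+\int\left(\phi(x)-\phi(x-z)\right)j(z)\,dz
$$
satisfies $|k|\le C\|\phi'\|_\infty w$, and its Fourier transform is $\hat k=(1+u^2)^{1/4}\hat\phi$. We have $w*w\le Cw$ and $w\le4\nu_0$. For small $\|\phi'\|_\infty$, the series $l=\sum_{i\ge1}(-1)^{i+1}k^{*i}/i$ therefore converges, and $|l|\le\nu_0/2$. The function $l$ is even and integrable, $\hat l=\log(1+\hat k)$, and $\hat l(0)=0$. Thus
$$
\hat f_0+\hat\phi=(1+u^2)^{-1/4}(1+\hat k)=\exp\int(\cos ux-1)\left(\nu_0(x)+l(x)\right)dx,
$$
which proves the lemma.

Choose strictly increasing integers $n_k\ge k^2$ such that $v_n\le8^{-k}$ for $n\ge n_k$. Put $N_k=\exp(n_{k+1}^2)$, so that $N_{k+1}\ge4N_k$. Fix a smooth function $B\ge0$, supported in $[1,2]$, with integral one. Let
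$$
F(x)=\sum_{k\ge1}2^{-k}N_k^{-2}B(x)\cos N_kx,\qquad T(x)=\sum_{k\ge1}2^{-k}B(x)\cos N_kx .
$$
Then $F\in C^2$, and $F''+T$ is Lipschitz. Put $f(x)=f_0(x)+\epsilon F'(|x|)$, with $\epsilon>0$ so small that Lemma \ref{l:id} applies and $f\ge f_0/2$. Then $|\psi(x)|\le C(1+|x|)$, and (a) holds. Rescaling to unit variance changes neither (a) nor $\omega$.

On $[1/2,4]$ the score $\psi$ is bounded, and $f$ is Lipschitz and bounded below. Since $f'=-(1+\psi)f/x$, the function $\epsilon T-(1+\psi)f/x$ is Lipschitz there. For $0<u\le1/2$ it follows that
\begin{equation}\label{eq:T}
\int|T(x)-T(e^{-u}x)|\,dx\le C\sqrt{\omega(u)}+Cu .
\end{equation}
The left side is at least $|\hat T(N_k)-e^u\hat T(e^uN_k)|$. We have $|\hat B(z)|\le C/|z|$, and $e^uN_k$ is at distance at least $uN_k$ from every $\pm N_i$. Hence
$$
\hat T(N_k)=2^{-k-1}+O(1/N_k),\qquad\hat T(e^uN_k)=O\big(1/(uN_k)\big).
$$
By (\ref{eq:T}), $\omega(u)\ge c4^{-k}$ whenever $C2^k/N_k\le u\le c2^{-k}$. For any fixed system, large $k$ and $n_k\le n<n_{k+1}$, this range contains the interval in (\ref{eq:low2}). Theorem \ref{th:repr} now gives $\tr\Lambda_n\ge c4^{-k}\ge8^{-k}\ge v_n$ for all large $n$. $\square$

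\section{Discussion}

The inverse filter of \cite{mgo} cannot be replaced by blocks of a fixed length without a loss, however many frequencies are used. By Lemma \ref{l:bound}, the best attainable excess over the ML covariance is $I^{-1}\Lambda_nI^{-1}+O(|\Lambda_n|^2)$. For a smooth score, (\ref{eq:rank}) shows that the leading loss is information on the single parameter $\lambda$. If also $\E\sigma_0^4<\infty$, the smallest order with $\tr\Lambda_n\le\epsilon$ is
$$
n=\frac{\log(1/\epsilon)+2\log\log(1/\epsilon)}{2\log(1/\lambda)}+O(1)\qquad(\epsilon\to0).
$$
Feuerverger's assertion is thus correct for the optimally weighted method under Conditions \ref{c:sys} and \ref{c:noise}. By Theorem \ref{th:slow}, however, no choice of $n$ based only on $\epsilon$ and the GARCH coefficients works for all L\'evy noises.

All rates refer to the limit $N\to\infty$ taken first, and to the estimators of Definition \ref{def:block}. Some restriction of this kind is unavoidable, since for continuous data the exact empirical law of overlapping pairs already determines the sample. We have not treated scores that lie only in $L^2$, or unknown noise parameters. In Theorems \ref{th:heavy} and \ref{th:vg} we have found the order of the loss but not its leading constant.

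\end{document}
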